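# A Short Convergence Proof for DC Trust-Region Methods with Zero or Safeguarded Starts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem for the DC (difference of convex functions) trust-region method of Le Thi, Huynh, Pham Dinh, Vaz, and Vicente. The objective has a Lipschitz continuous Hessian on a closed convex feasible set, and the inner iteration starts at zero or at a point passing a decrease test. Under these assumptions the objective values do not increase, every limit point is first-order critical, and the displacements tend to zero unless the values tend to $-\infty$. A single inequality, obtained by completing a square, replaces the convex analysis of the original argument.

The original statement allows an untested warm start and assumes no lower bound on the objective, although its proof uses both a zero start and such a bound. Examples show that the statement is false if either correction is omitted.

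**Keywords:** Trust-region methods, DC algorithm, global convergence, warm starts.

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{subject to}\quad x\in C, \tag{1}$$

for a twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ and a nonempty, closed, convex $C\subseteq\mathbb R^n$. A point $x\in C$ is first-order critical when $\langle\nabla f(x),w-x\rangle\ge0$ for all $w\in C$, that is, when $0\in\nabla f(x)+N(C,x)$, where $N(C,x)$ is the normal cone.

Le Thi, Huynh, Pham Dinh, Vaz, and Vicente [6] proposed a trust-region method for (1) whose steps come from a fixed number of iterations of the DC Algorithm (DCA) on the Taylor model. Their main result [6, Theorem 3.1] assumes that $\nabla^2f$ is Lipschitz continuous on $C$. It asserts that the objective values decrease (in the weak sense), that $\|x_{k+1}-x_k\|\to0$, and that all limit points are first-order critical.

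That statement needs two corrections, both implicit in its proof. First, the proof uses a lower bound on $f$ which is not among the hypotheses. Second, the telescoping sum in display (8) of [6] requires DCA to start at zero, whereas the algorithm starts it at a projection of the previous step. With the latter start all three conclusions can fail, even for a polynomial on a compact interval. We prove all three conclusions for the zero start, and also for every warm start that passes a decrease test. The lower bound is assumed only for the conclusion $\|x_{k+1}-x_k\|\to0$. Our result thus contains the theorem that the argument of [6] establishes. (All references to [6] are to the manuscript of November 12, 2013.)

Our aim is to simplify that argument. In [6], the model decrease is obtained by combining the gradient inequality for a DC component, the variational inequality of the projection, and a three-point identity. Criticality then takes a second argument, which returns to the first inner iterate and passes to the limit in a variational inequality over varying sets. Here both come from one inequality with a free comparison point, and that inequality uses only the fact that a projection is a nearest point. We keep from [6] the classical way of bounding the radius from below and the passage to successful iterations.

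The ingredients have well-known precedents. DCA for trust-region subproblems goes back to Pham Dinh and Le Thi [8]. Our inequality reflects the interpretation of DCA as a Bregman proximal point method (see [5]), and it is a form of the basic estimate for nonconvex proximal gradient steps (see [2, Lemma 2]). Projected gradient methods on closed sets are known to accumulate at proximally stationary points (see [7, 9]), and our final step is in that spirit. General trust-region theories (see [3, Chapter 12] and, for proximal gradient inner iterations, [1, 4]) proceed through a criticality measure and a Cauchy-type decrease condition. We need neither, and no cited result is used in our proofs.

Section 2 derives the inequality, and Section 3 states the method and proves the theorem. The counterexamples are in Section 4 and some closing remarks in Section 5. Vector norms are Euclidean, matrix norms are spectral, and $B(0,\Delta)$ is the closed ball of radius $\Delta$ about the origin.

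## 2 DC steps and quadratic models

Let $m(p)=\langle g,p\rangle+\frac12\langle p,Hp\rangle$ with $H$ symmetric, let $\rho=\|H\|+\epsilon$ with $\epsilon>0$, and let $D$ be a nonempty closed set. Write $P_D(v)$ for a point of $D$ nearest to $v$. The DCA step of [6], which comes from the decomposition $m=\frac\rho2\|\cdot\|^2-\left(\frac\rho2\|\cdot\|^2-m\right)$, takes $p\in D$ to

$$p^+\;=\;P_D\big(p-\nabla m(p)/\rho\big). \tag{2}$$

This formula is all we need to know about DCA.

**Lemma 2.1** *For all $p,u\in D$,*

$$m(p^+)+\frac\epsilon2\|p^+-p\|^2\;\le\;m(u)+\rho\|u-p\|^2. \tag{3}$$

**Proof.** Since $m$ is quadratic, expanding the square gives

$$\frac\rho2\big\|u-p+\nabla m(p)/\rho\big\|^2\;=\;m(u)+\frac12\big\langle u-p,(\rho I-H)(u-p)\big\rangle+c,$$

where $c=\|\nabla m(p)\|^2/(2\rho)-m(p)$ does not depend on $u$. By (2), the left side is minimized over $D$ at $u=p^+$, and hence so is the right side. The eigenvalues of $\rho I-H$ lie in $[\epsilon,2\rho]$, and (3) follows. □

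We also need Taylor's formula. Suppose that $g=\nabla f(x)$, $H=\nabla^2f(x)$, and $\nabla^2f$ has Lipschitz constant $\kappa>0$ on the segment from $x$ to $x+p$. Then

$$f(x+p)-f(x)-m(p)\;=\;\int_0^1(1-t)\big\langle p,(\nabla^2f(x+tp)-H)p\big\rangle\,dt\;\le\;\frac\kappa6\|p\|^3. \tag{4}$$

## 3 The DC trust-region method and its convergence

Given an iterate $x_k\in C$ and a radius $\Delta_k>0$, put

$$m_k(p)=\langle\nabla f(x_k),p\rangle+\frac12\langle p,\nabla^2f(x_k)p\rangle,\qquad \rho_k=\|\nabla^2f(x_k)\|+\epsilon,\qquad D_k=(C-x_k)\cap B(0,\Delta_k).$$

The constant term $f(x_k)$ is left out of the model, so that $m_k(0)=0$.

**Algorithm 3.1 (DC trust-region method with a safeguarded start)**

**Step 0 (data).** Fix $x_0\in C$, $\Delta_0>0$, $\epsilon>0$, an integer $l_0\ge1$, $\eta_1\in(0,1)$, and $0<\gamma_1\le\gamma_2<1$. For $k=0,1,\dots$, perform Steps 1–3.

**Step 1 (inner iterations).** Take $p_k^0=0$, or any other $p_k^0\in D_k$ with

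$$m_k(p_k^0)\;\le\;-\frac\epsilon2\|p_k^0\|^2. \tag{5}$$

For $l=0,\dots,l_0-1$, compute $p_k^{l+1}=P_{D_k}\big(p_k^l-\nabla m_k(p_k^l)/\rho_k\big)$. The trial step is $p_k=p_k^{l_0}$, and its predicted decrease is $\delta_k=-m_k(p_k)$.

**Step 2 (acceptance test).** Call the iteration successful if

$$f(x_k)-f(x_k+p_k)\;\ge\;\eta_1\delta_k. \tag{6}$$

Put $x_{k+1}=x_k+p_k$ after a success and $x_{k+1}=x_k$ after a failure.

**Step 3 (radius).** Take $\Delta_{k+1}\ge\Delta_k$ after a success and $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$ after a failure.

The method of [6] always starts from $p_k^0=P_{D_k}(p_{k-1})$, with $p_{-1}=0$. Algorithm 3.1 may use this point whenever it satisfies (5), and can fall back on zero otherwise.

The acceptance test is written in [6] as $\tau_k\ge\eta_1$, where $\tau_k=(f(x_k)-f(x_k+p_k))/\delta_k$. For $\delta_k>0$ this is (6). By (7) below, the only other case is $\delta_k=0$ and $p_k=0$, in which $\tau_k$ is undefined.

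**Theorem 3.1** *Let $C$ be nonempty, closed, and convex, and let $f$ be twice continuously differentiable with $\nabla^2f$ Lipschitz continuous on $C$. For any run of Algorithm 3.1, the sequence $\{f(x_k)\}$ is nonincreasing and every limit point of $\{x_k\}$ is first-order critical for (1). If $\{f(x_k)\}$ is bounded below, then also $\|x_{k+1}-x_k\|\to0$.*

**Proof.** By (5), and by (3) with $u=p$, each of the $l_0+1$ moves along the path $0,p_k^0,p_k^1,\dots,p_k^{l_0}$ lowers $m_k$ by at least $\epsilon/2$ times its squared length. These decreases add up to $\delta_k$. Hence $\delta_k\ge0$, no move is longer than $\sqrt{2\delta_k/\epsilon}$, and

$$\|p_k^l\|^2\;\le\;K\delta_k\quad(0\le l\le l_0),\qquad\text{where } K=2(l_0+1)^2/\epsilon. \tag{7}$$

By (6), $\{f(x_k)\}$ is nonincreasing. If it is bounded below, then the $\delta_k$ of the successful iterations have a finite sum, and (7) gives $\|x_{k+1}-x_k\|\to0$.

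Let $\kappa>0$ be a Lipschitz constant of $\nabla^2f$ on $C$. If iteration $k$ fails, then (4) and (7) give

$$(1-\eta_1)\delta_k\;<\;f(x_k+p_k)-f(x_k)-m_k(p_k)\;\le\;\frac{\kappa K}{6}\Delta_k\delta_k,$$

so that $\Delta_k>r:=6(1-\eta_1)/(\kappa K)$. By Step 3, therefore, $\Delta_k\ge\Delta_{\min}:=\min\{\Delta_0,\gamma_1r\}$ for all $k$. Each failure multiplies the radius by at most $\gamma_2<1$, so there are infinitely many successes.

Let $x_\infty$ be a limit point of $\{x_k\}$. Then $x_\infty\in C$, and $f(x_\infty)$ is a lower bound for $\{f(x_k)\}$. Failures only repeat an iterate, so $x_k\to x_\infty$ along a subsequence of successful iterations. Along it $\delta_k\to0$, and thus $p_k^{l_0-1}\to0$ by (7). Fix $z\in C$ with $\|z-x_\infty\|<\Delta_{\min}$. Far enough along the subsequence, $u=z-x_k$ lies in $D_k$, and (3), applied to the last inner iteration, gives

$$-\delta_k\;\le\;m_k(z-x_k)+\rho_k\big\|z-x_k-p_k^{l_0-1}\big\|^2.$$

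Taking limits and writing $\sigma=\frac32\|\nabla^2f(x_\infty)\|+\epsilon$, we obtain

$$0\;\le\;\langle\nabla f(x_\infty),z-x_\infty\rangle+\sigma\|z-x_\infty\|^2. \tag{8}$$

For any $w\in C$, put $z=x_\infty+t(w-x_\infty)$ with $t>0$ small, divide (8) by $t$, and let $t\downarrow0$. The result is $\langle\nabla f(x_\infty),w-x_\infty\rangle\ge0$. □

Since the proof makes so little use of convexity, it also covers nonconvex feasible sets.

**Corollary 3.1** *Let $C$ be nonempty and closed, and let $f$ be twice continuously differentiable with $\nabla^2f$ Lipschitz continuous on the convex hull of $C$. Run Algorithm 3.1 with any choice of nearest points. Then $\{f(x_k)\}$ is nonincreasing and, if it is bounded below, $\|x_{k+1}-x_k\|\to0$. Every limit point $x_\infty$ satisfies (8) for all $z\in C$ near $x_\infty$, so $-\nabla f(x_\infty)$ is a proximal normal to $C$ at $x_\infty$.*

**Proof.** Up to (8), the convexity of $C$ served only to place the segment from $x_k$ to $x_k+p_k$ in a set where $\nabla^2f$ is Lipschitz continuous. The convex hull of $C$ now plays that role. □

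## 4 Counterexamples

In this section $n=1$, and the method is run exactly as stated in [6], with the start $p_k^0=P_{D_k}(p_{k-1})$ and the test $\tau_k\ge\eta_1$. Every iteration will have $\tau_k\ge1$, so it is successful for every $\eta_1\in(0,1)$ and the radius may be kept constant.

### 4.1 The lower bound

Take $C=\mathbb R$, $f(x)=-x$, $l_0=1$, and $\Delta_k=1/\epsilon$. The model is exact, so $\tau_k=1$, and $x_{k+1}-x_k=1/\epsilon$ for all $k$. The zero start gives the same iterates. Thus $\|x_{k+1}-x_k\|\to0$ can fail when there is no lower bound.

### 4.2 The untested warm start

Take $C=[0,4]$, $x_0=0$, $l_0=1$, $\epsilon=1$, and $\Delta_k=4$. By Hermite interpolation, there is a polynomial $f$ whose triples $(f,f',f'')$ at the points $0$, $2$, and $3$ are

$$(4,-2,0),\qquad(0,1,0),\qquad(16,4,0).$$

Since $C$ is compact, $f$ is bounded below and $f''$ is Lipschitz continuous on $C$. At the three points, $\rho_k=1$ and $p_k=P_{D_k}(p_k^0-f'(x_k))$. The first three iterations are as follows.

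| $k$ | $x_k$ | $D_k$ | $p_k^0$ | $p_k$ | $\delta_k$ | $f(x_k)-f(x_k+p_k)$ | $\tau_k$ |
|---|---|---|---|---|---|---|---|
| $0$ | $0$ | $[0,4]$ | $0$ | $2$ | $4$ | $4$ | $1$ |
| $1$ | $2$ | $[-2,2]$ | $2$ | $1$ | $-1$ | $-16$ | $16$ |
| $2$ | $3$ | $[-3,1]$ | $1$ | $-3$ | $12$ | $12$ | $1$ |

Now $x_3=0$ and $p_3^0=P_{[0,4]}(-3)=0$, so the method cycles through $0,2,3$ forever. The objective increases once in each cycle, and every displacement has length at least one. None of the three limit points is critical, because $f'(0)<0$ and $f'$ does not vanish at the interior points $2$ and $3$. All three conclusions of [6, Theorem 3.1] therefore fail. Multiplying $f$ by $\epsilon$ gives the same cycle for any other $\epsilon>0$.

### 4.3 The margin in the safeguard

It is not enough to reject steps with $\delta_k\le0$, nor to replace (5) by $m_k(p_k^0)\le0$. Take $C=[0,\infty)$, $f(x)=e^{-x}$, $x_0=0$, any $l_0$, and $\Delta_k=\Delta:=1/(1+\epsilon)$. The very first inner iteration gives $p_0^1=\Delta$. Since $m_k'(\Delta)=e^{-x_k}(\Delta-1)<0$, the right endpoint $\Delta$ of $D_k$ is a fixed point of the inner iteration for every $k$. By induction, $p_k=\Delta$ for all $k$, with

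$$m_k(p_k^0)\le0,\qquad\delta_k=e^{-x_k}\left(\Delta-\frac{\Delta^2}{2}\right)>0,\qquad\tau_k=\frac{1-e^{-\Delta}}{\Delta-\Delta^2/2}\ge1.$$

Hence $x_{k+1}-x_k=\Delta$ for all $k$, although $f$ is bounded below and $f''$ is Lipschitz continuous on $C$.

## 5 Conclusions

For objectives with a Lipschitz continuous Hessian and for zero or safeguarded starts, the convergence of the DC trust-region method rests on inequality (3). Comparing with the current inner iterate bounds the step by the predicted decrease, which in turn keeps the radius away from zero. Comparing with a feasible point near a limit point gives criticality. The examples show that the warm start of [6] cannot be used without some safeguard, and that vanishing displacements cannot be guaranteed without a lower bound on the objective values.

## References

[1] A. Y. Aravkin, R. Baraldi, and D. Orban. A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. *SIAM J. Optim.*, 32:900–929, 2022.

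[2] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[4] M. N. Dao, H. M. Phan, and L. Roberts. Projected proximal gradient trust-region algorithm for nonsmooth optimization. arXiv:2501.04889, 2025.

[5] O. Faust, H. Fawzi, and J. Saunderson. A Bregman divergence view on the difference-of-convex algorithm. In *Proceedings of AISTATS*, PMLR 206:3427–3439, 2023.

[6] H. A. Le Thi, V. N. Huynh, T. Pham Dinh, A. I. F. Vaz, and L. N. Vicente. Globally convergent DC trust-region methods. Manuscript, November 12, 2013. Published version: *J. Global Optim.*, 59:209–225, 2014.

[7] G. Olikier and I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530, 2024.

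[8] T. Pham Dinh and H. A. Le Thi. A D.C. optimization algorithm for solving the trust-region subproblem. *SIAM J. Optim.*, 8:476–505, 1998.

[9] A. Themelis, L. Stella, and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.*, 28:2274–2303, 2018.
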